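# The Cost of the Low-Rank Bottleneck in Deep Attention Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers usually divide the embedding among many small attention heads. Small heads are known to restrict a single attention layer, which has led to the proposal that the head size should equal the sequence length. We study what small heads cost a whole network, where further layers, feed-forward units and a larger embedding can all compensate. The task is to simulate one head of size $d$ on $n\le d$ tokens, to arbitrary accuracy, using heads of size $r$.

For causal Transformers we prove that the product of depth and embedding size must grow by a factor $\Theta(\max\{1,n/r\})$. The lower bound holds at every depth and for unbounded weights. The bottleneck therefore disappears precisely when the head size reaches the order of the sequence length.

For bidirectional Transformers the cost is smaller, and is governed by the matrix multiplication exponent $\omega$. When $d=n$ and $r\ge2$ the factor is $O((n/r)^{\omega-2+\varepsilon})$, and it equals $n^{\omega-2+o(1)}$ for $r=n^{o(1)}$. In that regime small heads have a polynomial cost if and only if $\omega>2$.

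## 1 Introduction

Multi-head attention is the mechanism by which the tokens of a Transformer exchange information (Vaswani et al., 2017). It is used without a mask in bidirectional models such as BERT (Devlin et al., 2019), and with a causal mask in generative language models. In both cases the embedding is normally divided evenly among the heads. The *head size* $r$, which is the dimension of the queries, keys and values of one head, is then much smaller than the embedding size.

Bhojanapalli et al. (2020) identified a drawback of this convention, which they named the low-rank bottleneck. They proved that a head whose size is at least the sequence length $n$ can produce every positive attention pattern on an input of full column rank. They also proved that a layer of small heads cannot reproduce certain layers of larger heads. Supported by experiments, they drew two conclusions about whole models: small heads force large embeddings, and the head size should be set to $n$.

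Theorems about one layer do not establish either conclusion. A deep network can split a long inner product among small heads, combine the pieces in a feed-forward layer, and continue in the next block. The question is how much of this compensation is needed, and whether the sequence length is still the relevant threshold once it is allowed.

In this paper we measure the compensation by the *overhead*. This is the least value of $LD/d$ for which a Transformer with depth $L$, embedding size $D$ and head size $r$ can approximate every head of size $d$ arbitrarily well. The networks have feed-forward layers, skip connections, layer normalization and learned positional encodings. Table 1 lists the results.

| Attention | Regime | Overhead |
|---|---|---|
| Causal | $n\le d$, $\ r\le d$ | $\Theta(\max\{1,n/r\})$ |
| Causal | $n\le d^{O(1)}$, $\ r=n^{o(1)}$ | $n^{1-o(1)}$ |
| Bidirectional | $d=n$, $\ 2\le r\le n$ | $\Omega(n^{\omega-2}/r)$ and $O((n/r)^{\omega-2+\varepsilon})$ |
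| Bidirectional | $d=\lceil n^\delta\rceil$, $\ 2\le r=n^{o(1)}$ | $n^{\omega(\delta)-1-\delta+o(1)}$ |

*Table 1: The cost of using heads of size $r$. Here $\delta\ge1$ is fixed, $\omega(\delta)$ is the exponent of multiplying an $n\times n$ matrix by an $n\times n^\delta$ matrix, and $\omega=\omega(1)$.*

We make three contributions.

- We prove a rank constraint on entire causal networks (Theorem 1). A head of size $r$ contributes at most $(r+1)^2$ to the rank of the interaction between a token and its context, and the contributions only add across layers.
- We determine the causal overhead up to a constant factor for $n\le d$, including the trade-off between depth and embedding size (Theorem 2). This proves a form of both conclusions above. The lower bound persists at relative error $1/2$ for networks whose curvature is comparable to that of the target (Theorem 3).
- We show that bidirectional networks do polynomially better, and that for small heads their optimal exponent is given by that of matrix multiplication (Theorem 4).

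The results are asymptotic and concern representation. Except in Theorem 3, the error tends to zero while the architecture stays fixed, and the weights may grow.

### 1.1 Related Works

Likhosherstov et al. (2023) show that a logarithmic head size suffices to approximate sparse attention patterns. Raikova (2026) describes the patterns obtained by mixing heads of size one. These works concern individual attention matrices.

Sanford et al. (2023) and Amsel et al. (2024) prove approximation lower bounds for low-rank attention. The latter work is the closest to ours. It shows that one layer needs very many low-rank heads to approximate nearest neighbor search, and that depth helps on short contexts. It conjectures that on long contexts low rank forces an unfavorable dependence on the length. We prove such a dependence for causal networks of every depth. Our target and notion of accuracy are different, so their conjecture about nearest neighbors is not settled here.

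Chen et al. (2024) prove polynomial lower bounds for causal Transformers of finite precision and constant depth, and separate them from bidirectional ones. Like them, we use the fact that earlier tokens cannot react to later ones. Their exponent decays exponentially with the depth, whereas our bound is tight at all depths and allows real arithmetic.

De Feo (2026) gathers the visible input at every token using $n\lceil d/r\rceil$ heads. For simulating attention we use $O(nd/r^2)$ heads, and show that this is optimal for causal networks with $r\le n\le d$.

Saha et al. (2026) bound the arithmetic cost of evaluating a Transformer from below in terms of $\omega$, by extending the elimination of divisions of Strassen (1973). Our bidirectional lower bound uses the same kind of second-order expansion. We add a count of $O(nr^2)$ multiplications per head, a passage to limits of networks, and a matching construction.

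Several other tools are borrowed. Ranks of mixed derivatives measure communication in Abelson (1980), and counting Taylor coefficients to exclude superpositions goes back to Hilbert's thirteenth problem. Akyürek et al. (2023) perform arithmetic with GELU units and layer normalization, and Giannou et al. (2023) linearize the softmax. Our causal construction accumulates over groups of keys as in Dao et al. (2022). The bidirectional one uses the memory-efficient schedule for fast matrix multiplication of McColl and Tiskin (1999) and Ballard et al. (2012).

## 2 Transformer Architecture and Analysis

This section defines the model and proves the rank constraint behind the causal lower bounds. The input is a matrix $X\in\mathbb R^{d\times n}$ with columns $x_1,\dots,x_n$. Throughout, $n,d\ge3$ and $1\le r\le d$.

### 2.1 Deep Multi-Head Attention

Let $\Gamma(i)$ be the set of positions visible from position $i$. It is $\{1,\dots,i\}$ for causal attention and $\{1,\dots,n\}$ for bidirectional attention. A head of size $r$ maps each column $y_i$ of its input to $q_i=W_qy_i$, $k_i=W_ky_i$ and $v_i=W_vy_i$ in $\mathbb R^r$, and returns

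$$
\operatorname{head}(Y)_i=\frac{\sum_{j\in\Gamma(i)}e^{\langle q_i,k_j\rangle}v_j}{\sum_{j\in\Gamma(i)}e^{\langle q_i,k_j\rangle}}.
$$

The usual factor $1/\sqrt r$ is absorbed into $W_q$.

A network with embedding size $D\ge d$ starts from $y_i=Ex_i+\pi_i\in\mathbb R^D$, with arbitrary positional encodings $\pi_i$. It applies $L$ blocks and then a linear read-out to $\mathbb R^d$. Each block has its own weights and performs

$$
Y\leftarrow \operatorname{LN}\Big(Y+\sum_{h=1}^{\lfloor D/r\rfloor}W_o^h\operatorname{head}_h(Y)\Big),\qquad
y_i\leftarrow\operatorname{LN}\big(y_i+W_2\,\sigma(W_1y_i+b_1)+b_2\big).
$$

As in BERT, there are $4D$ hidden units, and $\sigma(x)=x\Phi(x)$ is the GELU, with $\Phi$ the Gaussian distribution function. Layer normalization acts on each column by

$$
\operatorname{LN}(y)=\gamma\odot\frac{y-\operatorname{mean}(y)\mathbf 1}{\sqrt{\operatorname{var}(y)+\varepsilon_0}}+\beta,
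$$

where $\gamma$ and $\beta$ are learned and $\varepsilon_0>0$ is fixed.

A *full head* is a head of size $d$ applied directly to $X$. An architecture *simulates* a function $F$ if, for every compact set of inputs and every $\varepsilon>0$, some choice of weights approximates $F$ within $\varepsilon$ on that set. Define

$$
\Lambda_{\rm causal}(n,d,r)=\min\{LD/d:\ \text{the causal architecture }(L,D,r)\text{ simulates every causal full head}\},
$$

and define $\Lambda_{\rm bi}$ in the same way for bidirectional attention.

The blocks have $\Theta(LD^2)$ parameters. Our upper bounds on the overhead are attained with $D=O(d)$, so Table 1 also describes the overhead $LD^2/d^2$ in these parameters.

### 2.2 Low-Rank Bottleneck at Any Depth

Suppose that the last input token depends smoothly on a variable $z$, and that the other tokens depend smoothly on a separate variable $\xi$. Let $G(z,\xi)$ be the output at the last token. For $m\ge0$, let $J_mG$ be the matrix with entries

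$$
(J_mG)_{(\alpha,c),\,b}=\partial_z^\alpha\,\partial_{\xi_b}G_c,\qquad|\alpha|\le m.
$$

Its rank counts the independent ways in which the context can change the order-$m$ response to the last token. The next result allows every head to have its own size.

**Theorem 1 (Bottleneck Theorem).** *Let a causal network have heads of sizes $r_1,\dots,r_H$, counted over all its layers. Then at every point $(z,\xi)$,*

$$
\operatorname{rank}J_mG\le\sum_{h=1}^H(r_h+1)\binom{r_h+m}{m}.
$$

For $m=1$ the bound is $\sum_h(r_h+1)^2$. It does not depend on the embedding size or on how the heads are arranged in layers. The proof also allows arbitrary smooth token-wise maps in place of the feed-forward layers.

*Proof of Theorem 1.* Fix $(z_0,\xi_0)$. By causality, the keys $k_j^h$ and values $v_j^h$ of head $h$ at positions $j<n$ depend only on $\xi$. Put

$$
S_h(q,\xi)=\sum_{j<n}e^{\langle q,k_j^h(\xi)\rangle}\big(v_j^h(\xi),1\big)\in\mathbb R^{r_h+1},\qquad q\in\mathbb R^{r_h}.
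$$

The computation at the last token has access to $\xi$ only by evaluating each $S_h(\cdot,\xi)$ once, at its own query. Write $q_h(z)$ for that query when $\xi=\xi_0$.

Still with $\xi=\xi_0$, let $M_h(z)$ be the Jacobian of the final output with respect to a perturbation added to the value returned by $S_h$. This Jacobian includes the effect on later queries, and it is smooth in $z$. For every direction $\eta$ in the variable $\xi$, the chain rule gives

$$
\partial_\eta G(z,\xi_0)=\sum_{h=1}^H M_h(z)\,(\partial_\eta S_h)\big(q_h(z),\xi_0\big).\tag{1}
$$

Now require, for each $h$, that all derivatives of order at most $m$ of the map $q\mapsto\partial_\eta S_h(q,\xi_0)$ vanish at $q_h(z_0)$. This map has $r_h$ arguments and $r_h+1$ components. The requirement therefore consists of $\sum_h(r_h+1)\binom{r_h+m}{m}$ linear conditions on $\eta$.

Under these conditions every term of (1) is $O(\|z-z_0\|^{m+1})$, so $\eta$ lies in the kernel of $J_mG(z_0,\xi_0)$. The codimension of the kernel is thus at most the number of conditions. ∎

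### 2.3 From Approximation to Rank

Uniform convergence does not in general imply convergence of derivatives. A fixed architecture, however, cannot oscillate arbitrarily often, whatever its weights. A standard argument from o-minimal geometry, given in Appendix B.1, yields the following.

**Lemma 1.** *Fix an architecture, and parametrize a set of inputs affinely by a cube. Suppose that networks $G_t$ of this architecture converge uniformly on the cube to a full head $F$. Then for every $m$ there are a point of the cube and a subsequence along which all partial derivatives of $G_t$ of order at most $m$ at that point converge to those of $F$.*

All our lower bounds use one family of targets. For $1\le R<d/2$, put $d'=d-2R$ and split each token as

$$
x=(q,k,v)\in\mathbb R^R\times\mathbb R^R\times\mathbb R^{d'}.
$$

Let $F_R$ be the full head that takes these three parts, padded with zeros, as its query, key and value. In the lower bounds we keep only the $d'$ output coordinates that carry the value.

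## 3 Causal Attention

Our first main result matches the rank constraint with a construction.

**Theorem 2.**

*(a) If a causal architecture with heads of sizes $r_1,\dots,r_H$ simulates $F_R$, then for every $m\ge0$,*

$$
\sum_{h=1}^H(r_h+1)\binom{r_h+m}{m}\ \ge\ (d-2R)\,\min\Big\{n-1,\binom{R+m}{m}\Big\}.\tag{2}
$$

*(b) For every integer $1\le g\le\lceil n/r\rceil$, a causal architecture with head size $r$, embedding size $O(gd)$ and depth $O(\lceil n/r\rceil/g)$ simulates every causal full head.*

*(c) There is an absolute constant $C$ such that, whenever $n\le d$,*

$$
\max\Big\{1,\frac{n}{36\,r}\Big\}\le\Lambda_{\rm causal}(n,d,r)\le C\max\Big\{1,\frac nr\Big\}.
$$

The proof is in Appendix B.3.

### 3.1 Head Size vs. Embedding Size

Let $n\le d$. Taking $m=1$ and $R=\lfloor n/3\rfloor$ in (2) gives

$$
\sum_{h=1}^H(r_h+1)^2\ge\frac{nd}{9}.\tag{3}
$$

This target is also a single layer of $\lceil d'/n\rceil$ heads of size $n$ that share their queries and keys. It therefore belongs to the architecture proposed by Bhojanapalli et al. (2020).

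A head takes up $r$ coordinates of the embedding but contributes about $r^2$ to (3). Larger heads thus have increasing returns, and by Theorem 2(c) the gain ends at $r=\Theta(n)$. At any fixed, sufficiently large depth, the embedding size needed with heads of size $r\le n$ is $\Theta(nd/r)$. Varying the head size within or across layers does not avoid (3).

### 3.2 Long Sequences

When $n>d$, higher derivatives give stronger bounds. Suppose that $n\le d^m$ for a fixed $m$, and take $R=\lfloor d/3\rfloor$. The right side of (2) is at least $nd/(3^{m+1}m!)$. The left side is at most $2^{m+1}LDr^m$, because $\binom{r+m}{m}\le(r+1)^m$. Hence

$$
\Omega_m(n/r^m)\le\Lambda_{\rm causal}(n,d,r)\le O(\lceil n/r\rceil),
$$

which gives the second row of Table 1.

Even one missing key dimension has an unbounded cost. Fix $r<R<d/2$ and choose the least $m$ with $\binom{R+m}{m}\ge n-1$. Then $m=O(n^{1/R})$, and (2) shows that simulating $F_R$ takes $\Omega(n^{1-r/R})$ heads of size $r$, at any depth.

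### 3.3 Constant Error

An architecture that violates (3) has a positive error floor, but Lemma 1 does not say how large it is. The next result shows that even a coarse approximation requires either many heads or large curvature.

Let $n\le d$ and $s=R=\lfloor n/3\rfloor$. Draw independent standard Gaussian vectors $z\in\mathbb R^s$ and $v_1,\dots,v_s\in\mathbb R^{d'}$. Set $x_j=(0,e_j,v_j)$ for $j\le s$, set $x_n=(z,0,0)$, and let the other tokens be zero. The last output of $F_R$ is

$$
F=\sum_{j=1}^sp_j(z)v_j,\qquad p_j(z)=\frac{e^{z_j}}{n-s+\sum_{l\le s}e^{z_l}}.\tag{4}
$$

For a network with last output $G$, let $B_G$ be the $sd'\times sd'$ matrix whose entry in row $(j,c)$ and column $(l,c')$ is $\partial_{z_j}\partial_{v_{lc'}}G_c$. Write $\|F\|_2^2=\mathbb E\|F\|^2$, and define the *relative curvature*

$$
\kappa(G)=\frac{\mathbb E\|B_G\|_{\rm Frob}}{\|F\|_2}.
$$

**Theorem 3.** *The target satisfies $\kappa(F)\le1$. For all sufficiently large $n$ and all $d\ge n$, every causal network with $\|G-F\|_2\le\frac12\|F\|_2$ satisfies*

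$$
\kappa(G)^2\sum_{h=1}^H(r_h+1)^2\ge\frac{nd}{1000}.
$$

The proof is in Appendix B.4.

## 4 Bidirectional Attention

Without the mask, the tokens can share the work of answering all $n$ queries. A sequence of matrix-vector products then becomes one matrix product.

The *rank* of a bilinear map is the least number of products of two linear forms needed to compute it, when linear combinations are free. For $\delta\ge1$, let $\omega(\delta)$ be the infimum of the $\tau$ for which multiplying a real $s\times s$ matrix by an $s\times\lceil s^\delta\rceil$ matrix has rank $O(s^\tau)$. Put

$$
\mu(\delta)=\omega(\delta)-1-\delta\ge0,\qquad\text{so that }\ \mu(1)=\omega-2.
$$

**Theorem 4.** *Fix $\delta\ge1$ and $\varepsilon>0$, and let $2\le r\le n$. The constants below depend only on $\delta$ and $\varepsilon$.*

*(a) If $d\ge n^\delta$, a bidirectional architecture with head size $r$, embedding size $O(d)$ and depth $O((n/r)^{\mu(\delta)+\varepsilon})$ simulates every full head, whether bidirectional or causal.*

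*(b) If $d=\lceil n^\delta\rceil$, then $\Lambda_{\rm bi}(n,d,r)=\Omega(n^{\mu(\delta)}/r)$.*

*In particular, $\Lambda_{\rm bi}(n,\lceil n^\delta\rceil,r)=n^{\mu(\delta)+o(1)}$ whenever $2\le r=n^{o(1)}$.*

The proof is in Appendices B.5 and B.6. For every fixed $r\ge2$ the theorem gives

$$
\omega=2+\lim_{n\to\infty}\frac{\log\Lambda_{\rm bi}(n,n,r)}{\log n}.
$$

Any polynomial lower bound on the bidirectional overhead with $d\ge n$ and $r\ge2$ would therefore prove that $\omega>2$.

### 4.1 Causal vs. Bidirectional Attention

Strassen's bound $\omega<2.81$ already makes Theorem 4(a) polynomially better than the causal optimum. Recent preprints give $\omega\le9/4$ (OpenAI, 2026) and $\mu(\delta)\le1/(4\delta)$ (Uznański, 2026). Our proofs do not depend on them.

With these values, take $2\le r\le n\le d$ and embedding size $O(d)$. The same causal head that needs $\Omega(n/r)$ causal layers can be simulated by $O((n/r)^{1/4+\varepsilon})$ bidirectional layers.

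The two models also respond differently to wide tokens. The bidirectional exponent $\mu(\delta)$ tends to zero as $\delta$ grows (Lotti and Romani, 1983). The causal overhead remains $\Theta(n/r)$ however large $d$ is.

## 5 Conclusion

We have measured the cost of small heads in complete Transformers. For causal networks with $n\le d$, a head size of order $n$ is necessary and sufficient for constant overhead. Below that threshold, depth times embedding size times head size must be of order $nd$. Bidirectional networks pay less, and for small heads their cost is determined by the exponent of matrix multiplication.

Three questions remain. The bidirectional bounds need not match when $r$ is a fixed power of $n$. The causal bounds do not match when $n\gg d$ and $r$ is large. Finally, we do not know whether Theorem 3 holds without the curvature factor.

## References

H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM*, 1980.

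E. Akyürek, D. Schuurmans, J. Andreas, T. Ma, and D. Zhou. What learning algorithm is in-context learning? Investigations with linear models. *ICLR*, 2023.

N. Amsel, G. Yehudai, and J. Bruna. On the benefits of rank in attention layers. arXiv:2407.16153, 2024.

G. Ballard, J. Demmel, O. Holtz, B. Lipshitz, and O. Schwartz. Communication-optimal parallel algorithm for Strassen's matrix multiplication. *SPAA*, 2012.

V. E. Beneš. Optimal rearrangeable multistage connecting networks. *Bell System Technical Journal*, 1964.

S. Bhojanapalli, C. Yun, A. S. Rawat, S. J. Reddi, and S. Kumar. Low-rank bottleneck in multi-head attention models. arXiv:2002.07028, 2020.

D. Bini. Relations between exact and approximate bilinear algorithms. Applications. *Calcolo*, 1980.

P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

L. Chen, B. Peng, and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.

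T. Dao, D. Fu, S. Ermon, A. Rudra, and C. Ré. FlashAttention: Fast and memory-efficient exact attention with IO-awareness. *NeurIPS*, 2022.

F. de Feo. Approximation theory for Transformers. arXiv:2612.28866, 2026.

J. Devlin, M.-W. Chang, K. Lee, and K. Toutanova. BERT: Pre-training of deep bidirectional Transformers for language understanding. *NAACL*, 2019.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

A. Giannou, S. Rajput, J. Sohn, K. Lee, J. D. Lee, and D. Papailiopoulos. Looped Transformers as programmable computers. *ICML*, 2023.

V. Likhosherstov, K. Choromanski, and A. Weller. On the expressive flexibility of self-attention matrices. *AAAI*, 2023.

G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science*, 1983.

W. F. McColl and A. Tiskin. Memory-efficient matrix multiplication in the BSP model. *Algorithmica*, 1999.

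OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

E. Raikova. The convex hull of scalar softmax attention. arXiv:2612.41648, 2026.

B. Saha, Y. Xu, C. Ye, and H. Yu. On the computational hardness of Transformers. arXiv:2603.11332, 2026.

C. Sanford, D. Hsu, and M. Telgarsky. Representational strengths and limitations of Transformers. *NeurIPS*, 2023.

V. Strassen. Vermeidung von Divisionen. *J. Reine Angew. Math.*, 1973.

P. Uznański. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.

A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

A. J. Wilkie. A theorem of the complement and some new o-minimal structures. *Selecta Mathematica*, 1999.

## A Notation

| Quantity | Symbol |
|---|---|
| Sequence length | $n$ |
| Token dimension and size of a full head | $d$ |
| Depth, embedding size and head size of the network | $L,\ D,\ r$ |
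| Number of heads over all layers | $H$ |
| Key and value dimensions of $F_R$ | $R,\ d'=d-2R$ |
| Bidirectional exponent | $\mu(\delta)=\omega(\delta)-1-\delta$ |

## B Proofs

### B.1 Proof of Lemma 1

Take the cube to be a unit cube. We show, by induction on the order, that every partial derivative of $G_t-F$ tends to zero in measure. Order zero is the hypothesis. Let $f_t$ be a coordinate of a derivative for which the claim holds, and let $\partial$ be differentiation along one axis.

As a function of its weights and input jointly, the network is built from arithmetic operations, square roots, $\exp$ and $\Phi$. The network, the target and their derivatives are therefore definable in the real field expanded by the total Pfaffian functions. This structure is o-minimal (Wilkie, 1999). In an o-minimal structure, the members of a definable family of sets have a uniformly bounded number of connected components (van den Dries, 1998).

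Hence there is an $M$, independent of $t$, such that on every segment parallel to the chosen axis the set $\{\partial f_t\ne0\}$ consists of at most $M$ intervals. On each interval $f_t$ is monotone, so the integral of $|\partial f_t|$ over the part where $|f_t|\le\lambda$ is at most $2\lambda$. By Fubini's theorem and Markov's inequality, for all $\eta,\lambda>0$,

$$
\operatorname{vol}\{|\partial f_t|>\eta\}\le\operatorname{vol}\{|f_t|>\lambda\}+\frac{2M\lambda}{\eta}.
$$

Letting $t\to\infty$ and then $\lambda\to0$ completes the induction. Finitely many sequences that converge in measure converge almost everywhere along a common subsequence. ∎

### B.2 Programs

We describe both constructions as *programs* with $w\ge d$ real registers per token. Initially the registers hold a linear function of the token plus an arbitrary vector depending on the position. A *step* overwrites some registers, by the same rule at every token, with one of the following:

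- (A) affine functions of the token's registers;
- (B) products of two registers, or exponentials of registers;
- (C) the outputs of at most $w/r$ heads of size $r$.

**Lemma 2.** *Suppose that a program with $T$ steps ends with a vector $u_i\in\mathbb R^d$ and a scalar $\tau_i$ at token $i$. An architecture with depth $T+1$, embedding size $O(w)$ and head size $r$ approximates $(u_i/\tau_i)_{i\le n}$ arbitrarily well on every compact set of inputs on which all $\tau_i$ are positive. The architecture depends only on $T$, $w$ and $r$.*

*Proof.* First omit layer normalization. The GELU satisfies $\sigma(x)-\sigma(-x)=x$. Moreover, uniformly on compact sets,

$$
\lim_{\lambda\to0}\frac{\sigma(\lambda x)+\sigma(-\lambda x)}{\lambda^2\sigma''(0)}=x^2,\qquad
\lim_{M\to\infty}\frac{\sigma(-M+x/M)}{\sigma(-M)}=e^x.
$$

The second limit follows from $\sigma(-t)\sim-e^{-t^2/2}/\sqrt{2\pi}$ as $t\to\infty$. Products are differences of squares.

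A feed-forward layer with $O(w)$ units can therefore cancel its skip connection and approximate a step of type (A) or (B). For a step of type (C), the heads write into spare coordinates holding zero. The feed-forward layer then moves the results and clears those coordinates. All steps are continuous, so the approximations can be composed on compact sets.

Fix such an approximation, and restore layer normalization as follows. Append three coordinates, which no head or hidden unit reads. The first holds minus the sum of the original coordinates. One extra row in the embedding and in each output map maintains this property. The other two hold $M$ and $-M$.

Every state now has mean zero and variance $(2M^2+O(1))/D$. On the last two coordinates use gain zero and biases $\pm M$. On all others use gain $M\sqrt{2/D}$ and bias zero. As $M\to\infty$, each normalization tends to the identity on those other coordinates.

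In the extra final block, let the feed-forward layer replace $\pm M$ by $\pm M\tau_i$. It can do this exactly, since the update is affine. The variance becomes $(2M^2\tau_i^2+O(1))/D$, so in the limit the final normalization divides $u_i$ by $\tau_i$. ∎

We use two derived operations. Each is a locally uniform limit of programs with $O(1)$ steps and $O(r)$ working registers, and independent copies can run side by side. A program that uses them is a locally uniform limit of ordinary programs of a fixed size. Lemma 2 therefore applies to it as well.

**Selection.** Suppose that attention is bidirectional, that $r\ge2$, and that each token stores the one-hot vector of its position. Step (A) can then produce arbitrary position-dependent constants.

Partition the positions into classes, and assign distinct unit vectors in $\mathbb R^2$ to the classes. Let two key coordinates hold the vector of the token's class. Let the corresponding query coordinates hold $M$ times the vector of a class chosen for that token. As $M\to\infty$, the head behaves as if $\Gamma(i)$ were the chosen class, and $r-2$ query and key coordinates remain free. With singleton classes, each token can *fetch* $r$ registers from a prescribed position.

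**Linear heads.** Let $\Gamma(i)$ be the causal set or a selected class, with $|\Gamma(i)|$ stored at token $i$. Let $o_i(\lambda)$ be the output of a head with logits $\lambda\langle q_i,k_j\rangle$ and values $v_j$. Let $\bar k_i$ and $\bar v_i$ be the averages of the keys and values over $\Gamma(i)$. Two further heads, with $\lambda=0$, compute these averages. Differentiating the softmax gives

$$
\sum_{j\in\Gamma(i)}\langle q_i,k_j\rangle v_j
=|\Gamma(i)|\Big(\lim_{\lambda\to0}\frac{o_i(\lambda)-\bar v_i}{\lambda}+\langle q_i,\bar k_i\rangle\,\bar v_i\Big).
$$

We call the left side a *linear head*. It costs three heads and $O(r)$ products.

### B.3 Proof of Theorem 2

**Part (a).** Monomials are linearly independent as functions. We can therefore fix points $k_1,\dots,k_{n-1}\in\mathbb R^R$ for which the matrix $(k_j^\alpha)_{|\alpha|\le m,\ j<n}$ has rank

$$
\nu=\min\Big\{n-1,\binom{R+m}{m}\Big\}.
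$$

Take $x_j=(0,k_j,v_j)$ for $j<n$ and $x_n=(z,0,0)$, and let $\xi=(v_1,\dots,v_{n-1})$. The last output of $F_R$ is

$$
F(z,\xi)=\sum_{j<n}p_j(z)v_j,\qquad p_j(z)=\frac{e^{\langle z,k_j\rangle}}{1+\sum_{l<n}e^{\langle z,k_l\rangle}}.
$$

Thus $J_mF=(\partial^\alpha p_j(z))_{\alpha,j}\otimes I_{d'}$.

The common denominator is smooth and positive. A combination $\sum_jc_jp_j$ therefore has vanishing derivatives up to order $m$ at $z$ exactly when its numerator does, that is, when

$$
\sum_jc_j\,e^{\langle z,k_j\rangle}k_j^\alpha=0\qquad\text{for all }|\alpha|\le m.
$$

This system has rank $\nu$. Hence $J_mF$ has rank $d'\nu$ at every point.

Choose networks $G_t$ converging to $F_R$ on a cube of values of $(z,\xi)$. By Lemma 1 with order $m+1$, at some point a subsequence of $J_mG_t$ converges to $J_mF$. Theorem 1 bounds the rank of each $J_mG_t$, and an upper bound on rank passes to the limit. This proves (2).

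**Part (b).** Divide the positions into $\lceil n/r\rceil$ consecutive groups of at most $r$ positions. The encoding of position $j$ holds $j$, its group number $t(j)$, and the unit vector $e_{o(j)}\in\mathbb R^r$ of its offset within the group.

Compute the target's queries $q_j$, keys $k_j$ and extended values $\tilde v_j=(v_j,1)$. Cut them into $O(d/r)$ pieces $q_j^c,k_j^c,\tilde v_j^c\in\mathbb R^r$, padding with zeros.

To process group $t$, first form

$$
f_j=\mathbf 1[t(j)=t]\,e_{o(j)}.
$$

The register holding $t(j)$ is never changed and contains an integer. The indicator is therefore the limit of $\exp(-M(t(j)-t)^2)$ as $M\to\infty$, uniformly in the input.

Next use one linear head per piece to compute

$$
\ell_i=\sum_c\sum_{j\le i}\langle q_i^c,k_j^c\rangle f_j\in\mathbb R^r.
$$

For each $j\le i$ in the group, coordinate $o(j)$ of $\ell_i$ equals $\langle q_i,k_j\rangle$. Exponentiate $\ell_i$ entrywise. One more linear head per piece gives

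$$
\sum_{j\le i}\langle\exp(\ell_i),f_j\rangle\,\tilde v_j^c=\sum_{j\le i,\ t(j)=t}e^{\langle q_i,k_j\rangle}\tilde v_j^c.
$$

One group takes $O(1)$ steps and $O(d)$ registers. Process $g$ groups at a time, add the results to an accumulator, and reuse the working registers. After $O(\lceil n/r\rceil/g)$ steps the accumulator holds the numerator and the positive denominator of the target. Lemma 2 completes the construction.

**Part (c).** The upper bound is part (b) with $g=1$. For the lower bound take $R=\lfloor n/3\rfloor$ and $m=1$. Then $d-2R\ge d/3$ and $\min\{n-1,R+1\}\ge n/3$, which proves (3). There are at most $LD/r$ heads and $(r+1)^2\le4r^2$, so $4LDr\ge nd/9$. Finally, $LD/d\ge1$ because $D\ge d$. ∎

### B.4 Proof of Theorem 3

By (4), $B_F=(\operatorname{diag}p-pp^T)\otimes I_{d'}$. Since $\sum_jp_j<1$, we have

$$
0\prec\operatorname{diag}p-pp^T\preceq\operatorname{diag}p.\tag{5}
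$$

Hence $\|B_F\|_{\rm Frob}\le\sqrt{d'}\,\|p\|$. Also $\|F\|_2^2=d'\,\mathbb E\|p\|^2$, so $\kappa(F)\le1$.

Let $\psi=\sum_{j\le s}z_jv_j$, so that $\|\psi\|_2^2=sd'$. By independence and symmetry,

$$
\frac{\mathbb E\langle F,\psi\rangle}{\|F\|_2\|\psi\|_2}=\frac{\mathbb E[z_1p_1]}{\sqrt{\mathbb E\,p_1^2}}.
$$

This ratio does not depend on $d$. By the law of large numbers, $np_1\to3e^{z_1}/(2+\sqrt e)$ as $n\to\infty$, and $np_1\le\frac32e^{z_1}$. By dominated convergence, the ratio tends to

$$
\frac{\mathbb E[z_1e^{z_1}]}{\sqrt{\mathbb E\,e^{2z_1}}}=e^{-1/2}>0.6.
$$

For large $n$, the hypothesis and the Cauchy–Schwarz inequality now give

$$
\mathbb E\langle G,\psi\rangle\ge0.1\,\|F\|_2\sqrt{sd'}.
$$

The network and its derivatives grow at most polynomially. Gaussian integration by parts in $z_j$ and $v_{jc}$ therefore yields $\mathbb E\langle G,\psi\rangle=\mathbb E\operatorname{tr}B_G$.

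Put $\rho=\sum_h(r_h+1)^2$. The matrix $B_G$ is a submatrix of $J_1G$, so Theorem 1 gives $\operatorname{rank}B_G\le\rho$. Consequently $\operatorname{tr}B_G\le\sqrt\rho\,\|B_G\|_{\rm Frob}$ at every point, and

$$
\sqrt\rho\;\kappa(G)\ge0.1\sqrt{sd'}.
$$

For large $n$ we have $s\ge0.3n$, and $d'\ge d/3$ always holds. Thus $sd'\ge nd/10$, and the theorem follows. ∎

### B.5 Proof of Theorem 4(a)

Since $d\ge n$, each token can store its one-hot position, so selection and position-dependent constants are available. We first build a parallel machine that operates on small matrices, and then run fast matrix multiplication on it.

**Step 1: cells and rounds.** Put $b=\max\{1,r-2\}$, so that $r/3\le b\le r$. Let $N$ be the largest power of two with $Nb\le n$. Then $n<2Nb$. Divide the first $Nb$ tokens into $N$ groups of $b$ tokens.

A *cell* is a $b\times b$ matrix stored in one group, with one row per token. With $wb$ registers per token, where $w\ge2$ is a power of two, we obtain $Nw$ cells. Each has a binary address consisting of a group number and a slot number.

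If cells $A$ and $B$ lie in the same group, a linear head restricted to that group computes either of two products.

- For $AB^T$, the queries are the rows of $A$, the keys are the rows of $B$, and the values are the unit vectors of the offsets.
- For $AB$, the queries are the rows of $A$, the keys are those unit vectors, and the values are the rows of $B$.

For $r\ge3$ this uses $b+2=r$ key coordinates. For $r=2$ the cells are scalars, and step (B) multiplies them. Write $A*B$ for whichever product is in use.

A *round* takes any collection of disjoint ordered pairs of cells and performs, in each pair,

$$
A\leftarrow\lambda_1A+\lambda_2B+\lambda_3\,A*B.
$$

The constants may depend on the pair. We claim that a round takes $O(\log(Nw))$ steps and $O(wb)$ working registers.

Every permutation of $\{0,1\}^m$ is a composition of $2m-1$ stages, each of which exchanges some of the pairs that differ in one fixed bit (Beneš, 1964). To perform a stage on the cells, copy each cell's partner into working registers. This is a fetch if the bit belongs to the group number, and a step (A) otherwise. Then keep either the cell or the copy, by multiplying with position-dependent constants in $\{0,1\}$.

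Any permutation of the cells thus takes $O(\log(Nw))$ steps. For a round, move every pair into adjacent slots of one group, perform all the updates together, and move the cells back. Unused pairs of slots receive the constants $(1,0,0)$. This proves the claim.

**Step 2: matrix products.** Choose a large constant integer $a$, and put $a'=\lfloor a^\delta\rfloor\ge a$ and $u=aa'$. By the definition of $\omega(\delta)$, we can choose $a$ so that the product of an $a\times a$ matrix and an $a\times a'$ matrix has a bilinear algorithm with $\rho$ multiplications, where

$$
2u\le\rho\le u\,a^{\mu(\delta)+\varepsilon/2}.
$$

The first inequality is arranged by adding unused multiplications. The rank of matrix multiplication is invariant under permutations of its three dimensions (Bürgisser et al., 1997). The same $\rho$ therefore serves for an $a\times a'$ matrix times an $a'\times a$ matrix. Bilinear algorithms remain valid when scalars are replaced by cells and multiplication by $*$.

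Let $k$ be least with $a^k\ge2N$, and apply either algorithm recursively through $k$ levels. At level $t$, the operands and the result occupy at most $u^t$ cells each. A call at level $t\ge1$ makes $\rho$ calls at level $t-1$. It also forms a constant number of linear combinations of submatrices, which takes $O(1)$ rounds and $O(u^t)$ cells. A call at level zero is one product of cells.

Let $t_0$ be largest with $\rho^{t_0}\le u^k$. At levels up to $t_0$, make the recursive calls simultaneously. A call at level $t_0$ then takes $O(t_0+1)$ rounds, and the number of cells it uses is

$$
O\Big(\sum_{t\le t_0}\rho^{t_0-t}u^t\Big)=O(\rho^{t_0})=O(u^k).
$$

Above level $t_0$, make the calls one after another and reuse their space. This needs $O(\sum_{t\le k}u^t)=O(u^k)$ further cells. Since $\rho^{t_0+1}>u^k$, the total number of rounds is

$$
O(k\rho^{k-t_0})=O\big(k(\rho/u)^k\big).
$$

We have $a^k\le2aN\le6an/r$. We may therefore take $w=O(u^k/N)=O(a'^k)$, and a round costs $O(k)$ steps. The whole product uses $O(a'^kb)$ working registers per token, and its number of steps is

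$$
O\big(k^2(\rho/u)^k\big)=O\big((n/r)^{\mu(\delta)+\varepsilon}\big).\tag{6}
$$

**Step 3: attention.** Let $Q$, $K$ and $\tilde V$ have as rows the target's queries $q_i$, keys $k_i$ and extended values $(v_i,1)$. Pad them with zero rows to height $a^kb$. Cut their columns into slices of width $a'^kb$, padding the last slice with zeros. Since

$$
a'^kb\le(2aN)^\delta b\le(2a)^\delta n^\delta=O(d),
$$

the slices have total width $O(d)$. Give each slice its own bank of cells, and run the same schedule in all banks simultaneously. This uses $O(d)$ registers in total.

To load the data, each token $i\le Nb$ keeps its own rows and fetches those of token $i+Nb$. It uses zeros if that token does not exist. As $n<2Nb$, every nonzero $b\times b$ block now occupies a cell.

Use Step 2 to compute the contribution of each slice to $QK^T$. The contributions occupy corresponding registers of the same tokens. One step (A) therefore adds them and places a copy of the sum in every bank. Exponentiate entrywise. If the target is causal, also multiply entry $(i,j)$ by the constant $\mathbf 1[j\le i]$.

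Use Step 2 again to multiply the resulting matrix by each slice of $\tilde V$. The padding rows contribute nothing, because they are zero even in the appended coordinate. Row $i\le n$ of the product consists of the numerator and the denominator of the target at token $i$.

A permutation of the cells and a fetch return each row to its token. Lemma 2 and (6) finish the proof. ∎

### B.6 Proof of Theorem 4(b)

We use the following form of Bini's theorem (Bini, 1980; Lotti and Romani, 1983; see also Bürgisser et al., 1997, Chapters 15 and 20).

> If the multiplication of an $s\times s$ matrix by an $s\times\lceil s^\delta\rceil$ matrix is a limit of bilinear maps of rank at most $\rho$, then $s^{\omega(\delta)}\le\rho$.

The real case follows from the complex one, since real and complex ranks differ by at most a factor of three.

**The target.** Put $s=R=\lfloor n/3\rfloor$. For $j\le s$ set $x_j=(0,e_j,v_j)$ and $x_{s+j}=(z_j,0,0)$, and let the other tokens be zero. Write $Z=(z_1,\dots,z_s)$ and $V=(v_1,\dots,v_s)$.

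The bidirectional head $F_R$ outputs $\sum_jp_j(z_i)v_j$ at token $s+i$, with $p$ as in (4). The mixed derivative of these outputs in $Z$ and $V$ is the bilinear map

$$
(\dot Z,\dot V)\longmapsto\Big(\sum_{j\le s}\big(p'(z_i)\dot z_i\big)_j\,\dot v_j\Big)_{i\le s}.\tag{7}
$$

Each Jacobian $p'(z_i)$ is invertible by (5). At every point, therefore, an invertible change of its first argument turns (7) into the multiplication of an $s\times s$ matrix by an $s\times d'$ matrix.

**The network.** We show that the corresponding mixed derivative of any network has rank $O(LnDr)$ at every point.

Fix the point. For a scalar $y$ computed by the network, let $\partial_1y$ and $\partial_2y$ be its derivatives in $Z$ and $V$, viewed as linear forms. Let $\partial_{12}y$ be its mixed derivative, viewed as a bilinear form. If $y=f(y_1,\dots,y_m)$, then

$$
\partial_{12}y=\sum_af_a\,\partial_{12}y_a+\sum_{a,b}f_{ab}\;\partial_1y_a\otimes\partial_2y_b,\tag{8}
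$$

where subscripts on $f$ denote partial derivatives.

We follow the computation and maintain a list of rank-one bilinear forms whose span contains every $\partial_{12}y$ met so far. The final length of the list bounds the required rank. The inputs have zero mixed derivative, and only the second sum in (8) calls for new forms.

Affine operations need no new forms, and a function of at most two scalars needs at most four. The activations, normalizations and softmax divisions in one block consist of affine operations and $O(nD)$ such functions.

It remains to treat the numerators and denominators of a head,

$$
y_{ic}=\sum_je^{\langle q_i,k_j\rangle}\tilde v_{jc},\qquad i\le n,\quad c\le r+1,
$$

where $q_i$, $k_j$ and $\tilde v_j=(v_j,1)$ now belong to that head. Regard $y_{ic}$ as a function of the queries, keys and values. The second sum in (8) has three kinds of terms.

1. *The left factor is $\partial_1q_{ia}$.* For fixed $(i,c,a)$, these terms sum to one rank-one form. This adds at most $nr(r+1)$ forms.
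2. *The term is not of the first kind, and its right factor is $\partial_2q_{ia}$.* In the same way, these add at most $nr(r+1)$ forms.
3. *Neither factor comes from a query.* Since $y_{ic}$ is a sum over $j$, a nonzero term takes both factors from the $2r$ coordinates of a single pair $(k_j,v_j)$. There are at most $4nr^2$ such forms, and they serve for all $(i,c)$ at once.

A head thus adds $O(nr^2)$ forms. There are at most $LD/r$ heads, so the list has length $O(LnDr)$.

**The limit.** Suppose that the architecture simulates $F_R$. By Lemma 1, at some point the map (7) is a limit of bilinear maps of rank $O(LnDr)$.

We have $d'\ge d/3\ge s^\delta$, so $d'\ge\lceil s^\delta\rceil$. Bini's theorem gives $s^{\omega(\delta)}=O(LnDr)$. Since $s\ge n/5$ and $d\le2n^\delta$, we conclude that

$$
\frac{LD}{d}=\Omega\Big(\frac{n^{\omega(\delta)-1-\delta}}{r}\Big).\qquad∎
$$
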